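\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\Error}{Error}
\newcommand{\Ac}{A_{\mathrm{c}}}
\newcommand{\Hc}{H_{\mathrm{c}}}
\newcommand{\Yt}{\widetilde{Y}}
\newcommand{\Ycorr}{\widehat{Y}_{\mathrm{corr}}}
\newcommand{\Ytrue}{\widehat{Y}_{\mathrm{true}}}

\title{A short proof of the bias bound for equalized odds\\ under imperfect group information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fairness interventions often have to be trained on an unreliable version of the protected attribute. \citet{akm} proved that, under a conditional independence assumption, equalized odds postprocessing then multiplies the bias of a classifier by at most an explicit factor, which is below one for moderate noise. In this paper, we derive their bound by subtracting one constraint of the equalized odds linear program from the gap between the two groups' rates. The proof does not use the objective function, has no case distinction, and applies to every feasible solution. We show that the factor is optimal, once two arguments in its printed formula are put in the right order. We also give a short proof of the companion result on the error.
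\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

Methods for fair classification compare how a model treats different groups, but the group labels in training data are often guessed or misreported. It therefore matters whether a method that trusts these labels still helps. \citet{akm} answered this question for the equalized odds (EO) postprocessing method of \citet{hardt}. Their main theorem bounds the bias of the postprocessed classifier by the bias of the given classifier times a factor~$F$ that depends only on the noise rates and the group sizes. For example, if within each class the two groups are equally large, and every attribute is flipped independently with probability~$\gamma$, then $F=2\gamma$.

The original proof works through the objective of the EO linear program. It uses both constraints to write the objective in two ways, and it solves the resulting equations for differences of the program's variables. This requires a separate case, and a tie-breaking convention, when a denominator vanishes. The objective value is then substituted into the bias and eliminated again. Monotonicity of~$F$ is obtained by estimating a derivative.

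Our main contribution is a proof that needs none of these steps. For a fixed class, the training constraint says that a certain expression is zero. The bias is the absolute value of the same expression, with true rates in place of corrupted ones. Subtracting the one expression from the other gives the bound. The properties of~$F$ can be read off its form as a sum of two posterior probabilities. Apart from the law of total probability and Bayes' rule, no outside result is used.

We add two complements, on which the main proof does not depend. We show that $F$ cannot be lowered at any point. We also reprove the theorem of \citeauthor{akm} on the error in a balanced case, replacing its case analysis with a closed formula.

\section{EQUALIZED ODDS}\label{sec:eo}

We use the setting of \citet{akm}, in which all probabilities are population quantities. A data point has a label $Y\in\{-1,+1\}$ and a protected attribute $A\in\{0,1\}$, with $\Pr[Y=y,A=a]>0$ for all $y,a$. A given classifier outputs $\Yt\in\{-1,+1\}$. Let
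\[
H(y,a)=\Pr[\Yt=1\mid Y=y,A=a],\qquad G(y,a,\tilde y)=\Pr[Y=y,A=a,\Yt=\tilde y].
\]
A \emph{derived predictor} $\widehat Y$ is specified by four numbers $p_{\tilde y,a}\in[0,1]$. On seeing $\Yt=\tilde y$ and $A=a$, it uses fresh randomness to output $+1$ with probability $p_{\tilde y,a}$. Hence
\begin{equation}\label{eq:rate}
\Pr[\widehat Y=1\mid Y=y,A=a]=p_{-1,a}+s_aH(y,a),\qquad\text{where } s_a:=p_{1,a}-p_{-1,a}\in[-1,1].
\end{equation}
The EO method minimizes $\Pr[\widehat Y\ne Y]$ while making these rates agree across the groups:
\begin{equation}\label{eq:lp}
\begin{split}
\min_{p_{\tilde y,a}\in[0,1]}\quad&\sum_{\tilde y,a}\big\{G(-1,a,\tilde y)\,p_{\tilde y,a}+G(1,a,\tilde y)\,(1-p_{\tilde y,a})\big\}\\
\text{s.t.}\quad&p_{-1,0}+s_0H(y,0)=p_{-1,1}+s_1H(y,1),\qquad y\in\{-1,+1\}.
\end{split}
\end{equation}
If there are several optimal solutions, we allow any of them to be chosen.

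\section{ANALYSIS WITH A CORRUPTED ATTRIBUTE}\label{sec:analysis}

After recalling the noise model, we state the results on the bias and on the error, and then explain the idea of the proofs.

\subsection{Noise Model}\label{sec:noise}

In the \emph{training phase}, only a corrupted attribute $\Ac\in\{0,1\}$ is observed. Program~\eqref{eq:lp} is solved with $\Ac$ in place of $A$ in the definitions of $G$ and $H$. We call this the \emph{corrupted program}, and we call its objective the \emph{training error}. With $\Hc(y,a)=\Pr[\Yt=1\mid Y=y,\Ac=a]$, its constraint for the class~$y$ is
\begin{equation}\label{eq:constraint}
p_{-1,0}+s_0\Hc(y,0)=p_{-1,1}+s_1\Hc(y,1).
\end{equation}
In the \emph{test phase}, the solution is applied to $\Yt$ and the true attribute~$A$. The resulting predictor $\Ycorr$ therefore has the rates~\eqref{eq:rate}. We write $\Ytrue$ for a predictor that is trained with $A$ as well.

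The noise rates are $L(y,a)=\Pr[\Ac\ne A\mid Y=y,A=a]$. If they are all below one, then $\Pr[Y=y,\Ac=a]\ge(1-L(y,a))\Pr[Y=y,A=a]>0$, so $\Hc$ is well defined.

\subsection{Bias of the Derived Predictor}\label{sec:bias}

The bias of a predictor $Z$ for the class $y$ is
\[
\Bias_{Y=y}(Z)=\big|\Pr[Z=1\mid Y=y,A=0]-\Pr[Z=1\mid Y=y,A=1]\big|.
\]
\citet{akm} introduced the following conditions on the noise.

\medskip\noindent\textbf{Assumptions I}
\begin{itemize}
\item[(a)] $\Yt$ and $\Ac$ are independent conditionally on $(Y,A)$.
\item[(b)] For both $y$, we have $L(y,0)<1$, $L(y,1)<1$ and $L(y,0)+L(y,1)\le1$.
\end{itemize}

Under these conditions $\Bias_{Y=y}(\Ycorr)\le\Bias_{Y=y}(\Yt)$, so postprocessing does not increase the bias. This is a consequence of their main theorem, which we now state. On $D=[0,1)\times[0,1)\times(0,1)$, define
\begin{equation}\label{eq:F}
F(\gamma_0,\gamma_1,q)=\frac{\gamma_1q}{\gamma_1q+(1-\gamma_0)(1-q)}+\frac{\gamma_0(1-q)}{\gamma_0(1-q)+(1-\gamma_1)q}.
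\end{equation}

\begin{theorem}[Bias bound; Theorem~1 of \citealp{akm}]\label{thm:bias}
Let Assumptions~I\,(a) hold, and let $L(y,a)<1$ for all $y,a$. Let $\Ycorr$ be given by any feasible solution of the corrupted program, for instance an optimal one. Then, for both $y$,
\begin{equation}\label{eq:bound}
\Bias_{Y=y}(\Ycorr)\le\Bias_{Y=y}(\Yt)\cdot F\big(L(y,0),L(y,1),\Pr[A=1\mid Y=y]\big).
\end{equation}
The function $F$ is differentiable, is strictly increasing in $\gamma_0$ and in $\gamma_1$, and satisfies $F(0,0,q)=0$. Moreover, $F<1$ if $\gamma_0+\gamma_1<1$, and $F=1$ if $\gamma_0+\gamma_1=1$.
\end{theorem}

\begin{lemma}[The factor $F$ is optimal]\label{lem:sharp}
Let $y\in\{-1,+1\}$, $(\gamma_0,\gamma_1,q)\in D$ and $\varepsilon\in(0,1)$. There is a distribution satisfying the hypotheses of Theorem~\ref{thm:bias}, with $L(y,a)=\gamma_a$, $\Pr[A=1\mid Y=y]=q$ and $\Bias_{Y=y}(\Yt)>0$, for which the corrupted program has a unique optimal solution, and this solution gives
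\[
\Bias_{Y=y}(\Ycorr)\ge(1-\varepsilon)\cdot\Bias_{Y=y}(\Yt)\cdot F(\gamma_0,\gamma_1,q).
\]
\end{lemma}

Both statements are proved in Appendix~\ref{app:proofs}.

A remark on the order of the arguments is needed. The function displayed in the appendix of \citet{akm} is~\eqref{eq:F} with its first two arguments exchanged. This is only a slip of notation: the bound that their proof arrives at is exactly~\eqref{eq:bound}, and the listed properties of $F$ hold in either order. With the exchanged order the inequality can fail, as an example after the proof of Lemma~\ref{lem:sharp} shows. By that lemma, every function for which~\eqref{eq:bound} is valid is pointwise at least~\eqref{eq:F}.

\subsection{Error of the Derived Predictor}\label{sec:error}

Let $\Error(Z)=\Pr[Z\neq Y]$, evaluated in the test phase. Write $x_a=H(-1,a)$ and $m_a=1-H(1,a)$ for the false positive and false negative rates of $\Yt$ in group~$a$, and put
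\[
j_a=1-x_a-m_a,\qquad d=|x_0j_1-x_1j_0|+|m_0j_1-m_1j_0|.
\]
The second theorem of \citeauthor{akm} requires $\Yt$ to be better than guessing in each group.

\medskip\noindent\textbf{Assumption II}
\begin{itemize}
\item $j_0>0$ and $j_1>0$.
\end{itemize}

\begin{theorem}[Error in the balanced case]\label{thm:error}
Let Assumptions~I\,(a) and~II hold. Suppose that $\Pr[Y=y,A=a]=1/4$ and $L(y,a)=\gamma\in[0,1/2]$ for all $y,a$. Then every optimal solution of the corrupted program gives
\begin{equation}\label{eq:error}
\Error(\Ycorr)=\frac12-\frac12\cdot\frac{2j_0j_1+\gamma(j_0-j_1)^2}{j_0+j_1+(1-2\gamma)d}.
\end{equation}
This is constant in $\gamma$ if $\Yt$ has zero bias for both classes, and strictly decreasing in $\gamma$ otherwise. In particular, for $\gamma>0$ we have $\Error(\Ycorr)\le\Error(\Ytrue)$, with equality exactly when both biases of $\Yt$ vanish.
\end{theorem}

The last sentence is Theorem~2 of \citet{akm}. The proof is in Appendix~\ref{app:proofs}.

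\subsection{Intuition behind \eqref{eq:bound} and \eqref{eq:error}}\label{sec:intuition}

Fix a class. Among the training points recorded as members of group~$a$, some fraction~$\eta_a$ belongs to the other group. The method therefore misjudges the positive rate of $\Yt$ in group~$a$ by $\eta_a$ times the bias of~$\Yt$. By~\eqref{eq:rate}, postprocessing acts on this rate as an affine map with slope in $[-1,1]$, so it cannot magnify the mistake. The two postprocessed rates agree in training. At test time they thus differ by at most $\eta_0+\eta_1$ times the bias of $\Yt$, and $\eta_0+\eta_1$ is the factor~$F$.

For the error, the objective does matter. In the balanced case the optimum depends on the two determinants that make up~$d$, and mixing the groups multiplies each of them by $1-2\gamma$.

\section{RELATED WORK}\label{sec:related}

We discuss only the work that bears on the proofs. We know of no earlier proof of Theorem~\ref{thm:bias} other than the original one.

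\medskip\noindent\textbf{Equalized Odds~~}
The linear program, and its description in terms of the false and true positive rates that each group can attain, are due to \citet{hardt}. Our proof of Theorem~\ref{thm:error} takes this point of view. The noise model, the assumptions and the bound~\eqref{eq:bound} are due to \citet{akm}. Their proof also contains the mixture formula~\eqref{eq:mix} and the use of Bayes' rule. Near its end, it reaches our identity~\eqref{eq:identity}, in absolute value and outside the degenerate case. Our observation is that this identity is a rearrangement of a single constraint, so that the derivation through the objective can be dropped.

\medskip\noindent\textbf{Fairness with a Noisy Attribute~~}
Formula~\eqref{eq:mix} is an instance of the mutual contamination model of \citet{scott}. In this model, \citet{lamy} show that noise scales the measured bias of an attribute-blind classifier by $1-\eta_0-\eta_1$. \citet{awasthi21} use such a proportionality to study the estimation of bias. \citet{mozannar} show that, under randomized response, an attribute-blind classifier is exactly fair for the noisy groups if and only if it is so for the true ones. These results audit one predictor against two attributes. In Theorem~\ref{thm:bias} the predictor itself changes, since it reads $\Ac$ in training and $A$ at test time.

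Closest to our argument is Theorem~1 of \citet{wang}. They add and subtract the noisy constraint, and bound the violation of the true constraint by the total variation distance between a true group and its noisy version. Our subtraction is the same elementary device. They do not assume conditional independence, and their bound is not stated relative to the bias of a given classifier. \citet{bharti} give worst-case bounds, also without conditional independence, and modify the postprocessing method so as to minimize them.

\section{DISCUSSION}\label{sec:discussion}

We showed that the bias bound of \citet{akm} for a class follows from the training constraint for that class alone. It therefore holds for any loss function. For $y=+1$, it also holds when only true positive rates are equalized, which is one of the extensions that \citeauthor{akm} ask about.

They also ask about more than two groups, and the argument applies there too. Suppose that Assumptions~I\,(a) holds and that all true and corrupted groups have positive probability in class~$y$. Let $B=\max_{a,b}|H(y,a)-H(y,b)|$ and $\eta_a=\Pr[A\ne a\mid Y=y,\Ac=a]$. Then $\Hc(y,a)$ is an average of the numbers $H(y,b)$ with weight $1-\eta_a$ on $b=a$, so it lies within $\eta_aB$ of $H(y,a)$. If the postprocessed rates of groups $a$ and $b$ agree in training, then by~\eqref{eq:rate} they differ by at most $(\eta_a+\eta_b)B$ at test time.

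Our results do not settle when $\Error(\Ycorr)\le\Error(\Ytrue)$ holds outside the balanced case.

\appendix
\section{APPENDIX}

\subsection{List of Symbols}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$Y$, $A$, $\Ac$ & label, true attribute, corrupted attribute\\
$\Yt$ & given classifier\\
$\Ytrue$, $\Ycorr$ & derived predictor trained with $A$, with $\Ac$\\
$H(y,a)$, $\Hc(y,a)$ & positive rate of $\Yt$ in class $y$, given $A=a$, given $\Ac=a$\\
$L(y,a)$ & $\Pr[\Ac\ne A\mid Y=y,A=a]$\\
$s_a$ & the slope $p_{1,a}-p_{-1,a}$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Proofs}\label{app:proofs}

We start with the properties of $F$.

\begin{lemma}\label{lem:F}
The function $F$ in~\eqref{eq:F} has the properties listed in Theorem~\ref{thm:bias}.
\end{lemma}

\begin{proof}
On $D$, each summand has the form $u/(u+v)$ with polynomials $u\ge0$ and $v>0$. So $F$ is differentiable, and clearly $F(0,0,q)=0$. Raising $\gamma_0$ or $\gamma_1$ strictly raises $u$ in one summand and lowers $v$ in the other, so it strictly raises~$F$. If $\gamma_0+\gamma_1=1$, the summands are $q$ and $1-q$, so $F=1$. If $\gamma_0+\gamma_1<1$, raising both by the same amount leads to a point of $D$ at which their sum is~$1$, so $F<1$.
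\end{proof}

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:bias}:}

\smallskip\noindent
Fix $y$, and write $h_a=H(y,a)$, $h_a'=\Hc(y,a)$ and $\eta_a=\Pr[A\ne a\mid Y=y,\Ac=a]$. The law of total probability and Assumptions~I\,(a) give
\begin{equation}\label{eq:mix}
h_a'=(1-\eta_a)\,h_a+\eta_a\,h_{1-a}.
\end{equation}
Take the difference of the two test rates~\eqref{eq:rate} and subtract the constraint~\eqref{eq:constraint}:
\begin{equation}\label{eq:identity}
\begin{split}
(p_{-1,0}+s_0h_0)-(p_{-1,1}+s_1h_1)&=s_0(h_0-h_0')-s_1(h_1-h_1')\\
&=(s_0\eta_0+s_1\eta_1)(h_0-h_1).
\end{split}
\end{equation}
Since $|s_a|\le1$, taking absolute values gives $\Bias_{Y=y}(\Ycorr)\le(\eta_0+\eta_1)\Bias_{Y=y}(\Yt)$. By Bayes' rule, $\eta_0$ and $\eta_1$ are the two summands of~\eqref{eq:F} at $\gamma_a=L(y,a)$ and $q=\Pr[A=1\mid Y=y]$. This proves~\eqref{eq:bound}, and Lemma~\ref{lem:F} gives the remaining claims. \hfill$\square$

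\bigskip
The main theorem is now proved. We turn to the two complements, beginning with a family of examples for Lemma~\ref{lem:sharp}.

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:sharp}:}

\smallskip\noindent
Negating $Y$, $\Yt$ and $\widehat Y$ exchanges the two classes and preserves feasibility and error, so we may take $y=+1$. Let $Y$ be uniform and independent of $(A,\Ac)$, where $\Pr[A=1]=q$ and $\Pr[\Ac\ne A\mid A=a]=\gamma_a$. Given $(Y,A)$, draw $\Yt$ independently of $\Ac$, with
\[
H(-1,0)=H(-1,1)=0,\qquad H(1,0)=1-\varepsilon,\qquad H(1,1)=1.
\]
Then $\Bias_{Y=1}(\Yt)=\varepsilon$. By~\eqref{eq:mix}, $\Hc(-1,a)=0$ and $h_a'=\Hc(1,a)\in[1-\varepsilon,1]$.

The constraints say that $p_{-1,0}=p_{-1,1}$ and $s_0h_0'=s_1h_1'=:J$, and the training error is $(1-J)/2$. Since $s_a\le1$, we have $J\le\min\{h_0',h_1'\}$. Equality requires one slope to be~$1$, which forces $p_{-1,0}=p_{-1,1}=0$. So the unique optimal solution is
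\[
p_{-1,a}=0,\qquad p_{1,a}=s_a=\min\{h_0',h_1'\}/h_a'\in[1-\varepsilon,1].
\]
By~\eqref{eq:identity}, its bias is $(s_0\eta_0+s_1\eta_1)\,\varepsilon\ge(1-\varepsilon)\,\varepsilon\, F(\gamma_0,\gamma_1,q)$. \hfill$\square$

\medskip
As an example, take $(\gamma_0,\gamma_1,q)=(0,\frac12,\frac23)$ and $\varepsilon=\frac12$. Then $(h_0',h_1')=(\frac34,1)$ and $(s_0,s_1)=(1,\frac34)$. The true positive rates of $\Ycorr$ are $\frac12$ and $\frac34$. Its bias is thus $\frac14=\frac12F(0,\frac12,\frac23)$, and~\eqref{eq:bound} holds with equality. Exchanging the first two arguments would give the false bound $\frac12F(\frac12,0,\frac23)=\frac1{10}$.

\bigskip
It remains to compute the error in the balanced case.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:error}:}

\smallskip\noindent
Let $x_a',m_a',j_a'$ be defined like $x_a,m_a,j_a$, with $\Hc$ in place of $H$. Here $\eta_0=\eta_1=\gamma$ in both classes, so~\eqref{eq:mix} gives
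\begin{equation}\label{eq:mixvec}
(x_a',m_a',j_a')=(1-\gamma)(x_a,m_a,j_a)+\gamma\,(x_{1-a},m_{1-a},j_{1-a}).
\end{equation}
In particular $j_a'>0$. The constraints say that the false positive and false negative rates in training,
\begin{equation}\label{eq:xm}
x=p_{-1,a}+s_ax_a'\qquad\text{and}\qquad m=1-p_{1,a}+s_am_a',
\end{equation}
do not depend on $a$. Put $J=1-x-m$. The training error is $(1-J)/2$, and adding the two equations gives $s_a=J/j_a'$.

We claim that the largest feasible value of $J$ is $1/K$, where
\[
K=1+\max_a\frac{x_a'}{j_a'}+\max_a\frac{m_a'}{j_a'}.
\]
If $J\ge0$, then $p_{-1,a}\ge0$ and $p_{1,a}\le1$ give $x\ge J\max_a(x_a'/j_a')$ and $m\ge J\max_a(m_a'/j_a')$. Hence $1=J+x+m\ge JK$. Conversely, let $J=1/K$, define $x$ and $m$ by equality in these two bounds, and set
\[
p_{-1,a}=x-Jx_a'/j_a'\ge0,\qquad p_{1,a}=1-m+Jm_a'/j_a'\le1.
\]
Then $p_{1,a}-p_{-1,a}=J/j_a'>0$, so all four numbers lie in $[0,1]$, and they satisfy~\eqref{eq:xm}. This proves the claim. Every optimal solution therefore has $s_a=1/(Kj_a')$.

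Using $2\max\{u,v\}=u+v+|u-v|$ and $x_a'+m_a'=1-j_a'$, we obtain
\[
2Kj_0'j_1'=j_0'+j_1'+|x_0'j_1'-x_1'j_0'|+|m_0'j_1'-m_1'j_0'|=j_0+j_1+(1-2\gamma)d.
\]
The last step holds because the mixing~\eqref{eq:mixvec} preserves $j_0+j_1$ and multiplies both determinants by $(1-\gamma)^2-\gamma^2=1-2\gamma\ge0$. By~\eqref{eq:rate}, the test error in group $a$ is $(1-s_aj_a)/2$. Hence
\[
\Error(\Ycorr)=\frac12-\frac{s_0j_0+s_1j_1}{4}=\frac12-\frac12\cdot\frac{j_0j_1'+j_1j_0'}{2Kj_0'j_1'}.
\]
Since $j_0j_1'+j_1j_0'=2j_0j_1+\gamma(j_0-j_1)^2$, this is~\eqref{eq:error}.

If $d>0$, the last fraction in~\eqref{eq:error} has a positive, nondecreasing numerator and a positive, strictly decreasing denominator. So the error strictly decreases in~$\gamma$. If $d=0$, then $x_0/j_0=x_1/j_1$ and $m_0/j_0=m_1/j_1$. Adding these gives $j_0=j_1$, and then $x_0=x_1$ and $m_0=m_1$. So both biases of $\Yt$ vanish and~\eqref{eq:error} is constant in~$\gamma$. Conversely, vanishing biases give $d=0$. Finally, the value of~\eqref{eq:error} at $\gamma=0$ is $\Error(\Ytrue)$. \hfill$\square$

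\end{document}
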